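\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\hk}[1]{\|#1\|_{\mathrm{HK}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\textbf{Projections of Min-Max Closed Sets with applications to the Curse of Dimensionality in Density Estimation}}
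\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributions that can be approximated by projections of uniform distributions on finite min-max closed sets. They are exactly the limits of marginals of totally positive (MTP$_2$) models with pairwise interactions, where the number of hidden variables, the graph and the MTP$_2$ interaction functions are arbitrary. Consider the densities of this kind on $[0,1]^d$ with a fixed bound on the logarithm of the density and on the variation of the one-dimensional marginals. Our main result is that their minimax $L^1$ risk from $n$ samples is $n^{-1/3}$, up to logarithmic factors, in every fixed dimension $d\ge2$. No smoothness of the dependence is assumed. Under the same bounds, the risk for general MTP$_2$ densities is at least of order $n^{-2/(d+4)}$. In particular, projections of min-max closed sets approximate all MTP$_2$ densities in dimension two and in no higher dimension. The proof rests on a new regularity theorem for ferromagnetic Ising models. It bounds the mixed variation of a partition function on a grid, in terms of its maximum and the variation of its logarithm along lines, with a loss that is polylogarithmic in the size of the grid and does not depend on the number of hidden spins.
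\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the number of samples needed to estimate a positively dependent distribution in several variables. A nonnegative function $f$ on a product of totally ordered sets is called \emph{multivariate totally positive of order 2} (MTP$_2$) if
\[
f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y,
\]
where the minimum $\wedge$ and the maximum $\vee$ are taken in each coordinate. The simplest examples are the indicators of \emph{min-max closed} sets, that is, sets which contain $x\wedge y$ and $x\vee y$ together with $x$ and $y$.

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from an unknown MTP$_2$ density on $\R^d$. Zartash and Robeva \cite{ZR} proposed to estimate it by placing equal Gaussian bumps at the points of the min-max closure of the sample. They conjectured that this estimator avoids the curse of dimensionality. They also suggested that uniform distributions on min-max closed sets could approximate arbitrary MTP$_2$ distributions on a hypercube. Two questions lie behind this proposal. Which densities can be reached from min-max closed sets? Can those densities be estimated at a rate whose exponent does not depend on $d$?

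We allow any finite min-max closed set in any dimension $D\ge d$, project its uniform distribution to $\R^d$, and take weak limits. The resulting class $\M_d$ is the closure of the marginals of all MTP$_2$ models with pairwise interactions (Proposition~\ref{prop:class}). It contains the latent class and latent tree models whose edges are MTP$_2$, the ferromagnetic Boltzmann machines of any width and depth, and the MTP$_2$ Gaussian distributions.

Our main result (Theorem~\ref{thm:main}) answers the second question for densities on the unit cube which are bounded above and below and whose one-dimensional marginals have bounded variation. Within $\M_d$, the minimax $L^1$ risk for these densities is $n^{-1/3}$ up to logarithmic factors, for every fixed $d\ge2$. Only the constants and the power of the logarithm depend on $d$. An explicit estimator attains this rate without fitting any hidden variables. The rate is also attained by a sum of equal Gaussian bumps on a projected min-max closed set (Corollary~\ref{cor}); we make no claim about the particular set used in \cite{ZR}.

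The result needs both pairwise interactions and total positivity. Pairwise interactions alone impose nothing once variables may be hidden, since one hidden variable can name the cell of a histogram. Total positivity alone leaves a risk of order at least $n^{-2/(d+4)}$. Comparing the two rates shows that $\M_d$ contains all MTP$_2$ densities for $d=2$ and for no larger $d$.

The statistical result follows from a regularity theorem (Theorem~\ref{thm:reg}). Total positivity constrains mixed differences of order two. We prove that in $\M_d$ the mixed differences of \emph{all} orders are controlled in $\ell^1$, up to a polylogarithmic factor, as soon as the logarithm of the density has bounded variation along coordinate lines. To do so we cut a ferromagnetic network at points where two observed variables have equal influence, until the observed variables become independent. The resulting product function is regular with probability at least one half. A correlation inequality (Lemma~\ref{lem:compare}) then shows that the remaining outcomes need no analysis at all.

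\subsection{Related work}

The MTP$_2$ condition goes back to \cite{FKG}, and its closure properties were developed by Karlin and Rinott \cite{KR}. As observed in \cite{MMR}, their work already answers the question of \cite{ZR} about convolution with a standard Gaussian. H\"utter, Mao, Rigollet and Robeva \cite{HMRR} showed that total positivity gives polynomially faster rates for H\"older densities in dimension two. In that dimension every MTP$_2$ density is a pairwise model, and the top mixed difference of its logarithm is nonnegative by definition. The new content of our results is in dimension $d\ge3$.

For binary variables, marginals of ferromagnets have been studied in counting complexity. McQuillan \cite{McQ} found an MTP$_2$ function of four bits which is not a limit of such marginals, and Bulatov, Dyer, Goldberg, Jerrum and McQuillan \cite{BDGJM} proved that every MTP$_2$ function of three bits is such a limit. The analogous separation for minimization is due to \v Zivn\'y, Cohen and Jeavons \cite{ZCJ}. For real variables, we find that the separation occurs in dimension three, and that it is large enough to change the exponent of the minimax rate.

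Rates with a dimension-free exponent are known for mixtures of product densities with Lipschitz factors \cite{VL}, for smooth fully observed Markov random fields \cite{VTA}, and for sparse Bayesian networks \cite{HCC}. They are also known in regression when bounded Hardy--Krause variation is assumed \cite{FGS}. Here the hidden structure is unbounded, its factors need not be smooth or bounded, and the variation bound is a conclusion.

Our estimator is a standard one: wavelet thresholding \cite{DJKP} in a tensor product basis \cite{Neu}, with thresholds estimated from the data as in \cite{RRT}. The proof of the regularity theorem uses the classical decoration of an Ising edge by a new spin \cite{Fis}. Revealing spins one at a time is a localization scheme in the sense of \cite{CE}, and the induction in Lemma~\ref{lem:compare} is in the spirit of those in \cite{AD,Tal}. To our knowledge, the choice of cuts and that lemma are new.

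\subsection{Organization}

Section~\ref{sec:model} defines the model and the estimator and states Theorem~\ref{thm:main}. Section~\ref{sec:var} introduces ferromagnetic functions and derives Theorem~\ref{thm:reg} from its local form, Proposition~\ref{prop:local}. That proposition is proved in Section~\ref{sec:local}, and the statistical results in Section~\ref{sec:stat}. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app} translates between min-max closed sets, pairwise models and spin systems. Throughout, $d\ge2$, ``increasing'' is meant in the weak sense, and $c_d,C_d$ are positive constants that depend only on $d$.

\section{The Model and the Estimator}\label{sec:model}

\begin{definition}
For a nonempty finite min-max closed set $M\subset\R^D$ with $D\ge d$, let $U_M$ be the law of the first $d$ coordinates of a uniformly random point of $M$. Let $\M_d$ be the weak closure of the set of all these laws. For $h>0$, let $f_{M,h}$ be the density of $U_M*N(0,h^2I)$.
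\end{definition}

When $D=d$ and $M$ is the min-max closure of the sample, $f_{M,h}$ is the estimator of \cite{ZR}. We identify a density with its law.

A \emph{pairwise model} is a probability distribution on some $\R^D$ with a density
\[
\alpha(y)=\prod_{i<j}\alpha_{ij}(y_i,y_j)
\]
with respect to a product of $\sigma$-finite Borel measures, where each $\alpha_{ij}:\R^2\to[0,\infty)$ is a Borel MTP$_2$ function. The variables may be discrete or continuous, and univariate factors can be absorbed in the $\alpha_{ij}$.

\begin{proposition}\label{prop:class}
The class $\M_d$ is the weak closure of the set of $d$-dimensional marginals of pairwise models. Each $f_{M,h}$ is an MTP$_2$ density in $\M_d$.
\end{proposition}

The proof is in Appendix~\ref{app}. Since $\M_d$ contains every product density, some condition on the one-dimensional marginals is needed for a uniform rate.

\begin{definition}
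For $V\ge1$, let $\D_d(V)$ be the set of densities $f$ on $[0,1]^d$ such that $|\log f|\le V$ and the logarithm of each one-dimensional marginal density has a version of total variation at most $V$.
\end{definition}

In particular, $\D_d(V)$ contains every copula density with values in $[e^{-V},e^V]$.

We use Haar functions with values in $\{0,\pm1\}$. In one variable, the only function of level $0$ is the indicator of $[0,1)$. For $j\ge1$ there is one function of level $j$ for each dyadic interval of length $2^{1-j}$, equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Products of these give the $d$-variate functions of level $(j_1,\dots,j_d)$. Let $\mathcal H_J$ consist of those with all $j_i\le J$. It has $2^{dJ}$ elements in $(J+1)^d$ levels, and the supports in each level partition the cube.

\begin{definition}\label{def:est}
Fix an integer $J\ge1$ and put $\tau=2dJ/n$. For $H\in\mathcal H_J$, let $\hat\theta_H=\frac1n\sum_kH(X_k)$ and $\hat P_H=\frac1n\sum_k|H(X_k)|$. The \emph{thresholded Haar estimator} is
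\[
\hat f=\sum_{H\in\mathcal H_J:\ |\hat\theta_H|>9(\sqrt{\tau\hat P_H}+\tau)}\hat\theta_H\,\frac{H}{\|H\|_1}.
\]
\end{definition}

At most $n(J+1)^d$ of the empirical coefficients are nonzero, and one pass through the sample computes them.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $V\ge1$ and $n\ge3$.
\begin{enumerate}
\item[(a)] If $J\ge2V+\log_2n$, then for every $f\in\M_d\cap\D_d(V)$,
\[
\E\|\hat f-f\|_1\le C_d\,J^{3d}\,n^{-1/3}.
\]
\item[(b)] Every estimator has worst-case $L^1$ risk at least $c_d\,n^{-1/3}$ over $\M_d\cap\D_d(1)$, and at least $c_d\,n^{-2/(d+4)}$ over the smooth MTP$_2$ copula densities in $\D_d(1)$.
\end{enumerate}
\end{theorem}

The choice $J=\lceil2\log_2n\rceil$ works for all $V\le\frac12\log_2n$, so $V$ need not be known. With the smallest admissible $J$, the bound is polynomial in $V$. This is what allows unbounded supports in part (iii) below.

\begin{corollary}\label{cor}
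Let $d\ge2$ and $n\ge3$.
\begin{enumerate}
\item[(i)] The bound of Theorem~\ref{thm:main}(a) also holds for an estimator of the form $f_{M,h}$, with $M$ and $h$ chosen from the data.
\item[(ii)] Every MTP$_2$ density on $\R^2$ lies in $\M_2$. For each $d\ge3$, some smooth positive MTP$_2$ copula density lies outside $\M_d$.
\item[(iii)] For every $A\ge1$ there is an estimator with $L^1$ risk at most $C(\log n)^Cn^{-1/3}$, where $C=C(d,A)$, over all positive $C^1$ densities $f\in\M_d$ on $\R^d$ which satisfy $|\nabla\log f(x)|\le A(1+|x|)^A$ for all $x$ and $\int_{|x|>t}f\le A\exp(-t^{1/A})$ for all $t>0$.
\end{enumerate}
\end{corollary}

The estimator in (i) comes from an abstract selection, and we do not claim that it can be computed efficiently.

\section{Mixed Variation of Ferromagnetic Functions}\label{sec:var}

A \emph{grid} is a product $\G=\G_1\times\dots\times\G_d$ of nonempty finite chains. Its least and greatest points are $\zero$ and $\one$. A \emph{box} is a product of intervals, and a \emph{line} is obtained by fixing all coordinates but one. We write $x^{(i)}$ for the point that agrees with $x$ in coordinate $i$ and with $\zero$ elsewhere, and we put $e_i=\one^{(i)}$.

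Let $O_a$ be the indicator of the orthant $\{x:x\ge a\}$. Every function on $\G$ has a unique expansion $F=\sum_{a\in\G}c_aO_a$, whose coefficients are mixed differences of $F$. Its \emph{Hardy--Krause norm} is
\[
\hk F=\sum_{a\in\G}|c_a|.
\]
Since $O_aO_b=O_{a\vee b}$, this norm is submultiplicative. For a function of one coordinate it is $|F(\zero)|$ plus the total variation. For a \emph{product function} $F(x)=\prod_iF_i(x_i)$ it is the product of the norms of the factors. Hence a positive product function satisfies
\begin{equation}\label{eq:mono}
\hk F=F(\one)\ \text{ if $F$ is increasing},\qquad \hk F\le2^dF(\zero)\ \text{ if $F$ is decreasing}.
\end{equation}

Total positivity alone gives poor control of this norm when $d\ge3$.

\begin{counterexample}\label{counter}
On $\{0,\dots,m\}^d$, let $Q(x)=4m^{-2}\sum_{i<j}x_ix_j$, $S(x)=(-1)^{x_1+\dots+x_d}$ and $F=\exp(Q+m^{-2}S)$. The mixed second differences of $S$ are $\pm4$, so $F$ is MTP$_2$. Its logarithm is bounded uniformly in $m$ and has variation at most $4d$ on every line. However, $Fe^{-Q}=\cosh(m^{-2})+S\sinh(m^{-2})$ has $m^d$ coefficients of absolute value $2^d\sinh(m^{-2})$, while $\hk{e^{-Q}}\le e^{\hk Q}\le e^{2d^2}$. Therefore $\hk F\ge c_d\,m^{d-2}$.
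\end{counterexample}

\begin{definition}
A \emph{network} on $\G$ is a finite graph with a number $\rho_{vz}\in(0,1)$ on each edge $vz$. Some vertices are \emph{terminals} and the others are \emph{hidden}. Each terminal $v$ has an \emph{axis} $i$ and a nonconstant increasing function $\chi_v:\G_i\to\{-1,1\}$. A system of \emph{weights} $w$ consists of a constant $w_0>0$ and a function $w_v:\{-1,1\}\to(0,\infty)$ for each vertex. Its \emph{partition function} is
\begin{equation}\label{eq:Z}
F^w(x)=w_0\sum_\sigma\prod_vw_v(\sigma_v)\prod_{vz}(1+\rho_{vz}\sigma_v\sigma_z),
\end{equation}
where the sum is over spins $\sigma_v\in\{-1,1\}$ with $\sigma_v=\chi_v(x_i)$ at each terminal $v$ of axis $i$. A function on $\G$ is \emph{ferromagnetic} if it is a pointwise limit of partition functions.
\end{definition}

Products and marginals of MTP$_2$ functions are MTP$_2$ \cite{KR}, so ferromagnetic functions are MTP$_2$. Partition functions are closed under multiplication by positive product functions, by adding isolated terminals. They are also closed under restriction to boxes, since a terminal that becomes constant can be absorbed in the weights. The next lemma is proved in Appendix~\ref{app}.

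\begin{lemma}\label{lem:cells}
Let $f$ be a density in $\M_d$, and partition each coordinate axis into finitely many intervals. The probabilities of the resulting cells form a ferromagnetic function.
\end{lemma}

The heart of the paper is the following statement about weakly interacting variables. Write $\ell_N=1+\log N$.

\begin{proposition}\label{prop:local}
Let $F$ be a partition function on a grid with at most $N$ points. Suppose that $F(x^{(i)})=1$ for all $x$ and $i$, and that $F\le1+\varepsilon$, where $\varepsilon=1/(1000\,d^2\ell_N)$. Then $\hk F\le12\cdot4^d$.
\end{proposition}

We prove it in Section~\ref{sec:local}. It has the following global form, to be compared with Counterexample~\ref{counter}.

\begin{theorem}\label{thm:reg}
Let $F$ be a positive ferromagnetic function on a grid with $N$ points, and suppose that $\log F$ has variation at most $V$ on every line. Then the grid can be partitioned into at most $(1+10^4d^3V\ell_N)^d$ boxes $R$, each of which satisfies
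\[
\hk{F|_R}\le13\cdot4^d\min_RF.
\]
In particular, $\hk F\le C_d\,(1+V\ell_N)^d\max F$.
\end{theorem}

\begin{proof}
Put $\delta=1/(5000\,d^3\ell_N)$. Consider a step between consecutive points of $\G_i$. Since $F$ is MTP$_2$, the increment of $\log F$ over this step on any line in direction $i$ lies between its increments on the lines through $\zero$ and $\one$. Let $W_i(s)$ be the sum of the absolute values of these two extreme increments over all steps below $s\in\G_i$. Then $0\le W_i\le2V$. The level sets of $\lfloor W_i/\delta\rfloor$ divide $\G_i$ into at most $1+2V/\delta$ intervals. In each product $R$ of such intervals, $\log F$ has variation at most $\delta$ on every line.

Regard $R$ as a grid, with its own $\zero$, and let
\[
U(x)=F(\zero)\prod_i\frac{F(x^{(i)})}{F(\zero)}.
\]
Each factor in the product is the exponential of a function of norm at most $\delta$, so $\hk U\le e^{d\delta}F(\zero)\le e^{2d\delta}\min_RF$. The ratio $F/U$ equals $1$ at every $x^{(i)}$ and is at most $e^{2d\delta}<1+\varepsilon$. Apply Proposition~\ref{prop:local} to the corresponding ratios for partition functions converging to $F$. We obtain $\hk{F/U}\le12\cdot4^d$, and the bound on $R$ follows. The last assertion holds because the indicator of a box has norm at most $2^d$.
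\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{sec:local}

Write $F=\sum_ac_aO_a$, and let $\Lambda$ be the linear functional with $\Lambda(O_a)=\operatorname{sign}c_a$. Then $\Lambda(F)=\hk F$ and $|\Lambda(O_a)|\le1$ for all $a$. This functional is fixed throughout the section.

For weights on the same network, write $u\preceq w$ if $u_v(1)/u_v(-1)\le w_v(1)/w_v(-1)$ at every vertex. Let $\E^w_x$ be expectation under the law of $\sigma$ obtained by normalizing the summands in \eqref{eq:Z}. We use the standard monotonicity of the ferromagnetic Ising model in its boundary condition and external field, which follows from Holley's inequality \cite{Hol}: if $\pi$ is an increasing function of $\sigma$, then $\E^w_x\pi$ is increasing in $x$ and in $w$. Taking $\pi=\prod_v(w_v/u_v)(\sigma_v)$ under $\E_x^u$ gives
\begin{equation}\label{eq:ratio}
u\preceq w\quad\Longrightarrow\quad F^w/F^u\text{ is increasing on }\G.
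\end{equation}

\subsection{Splitting a network}

A \emph{split} replaces a network by a smaller one, and replaces each system of weights $w$ by two systems $w^+,w^-$ on the smaller network. There are two kinds.

A \emph{vertex split} deletes a hidden vertex $v$. For $s=\pm1$, the weights $w^s$ are obtained by setting $\sigma_v=s$ in \eqref{eq:Z} and absorbing the resulting factors.

An \emph{edge split} deletes an edge $vz$ and depends on a parameter $\lambda\in(0,1)$. With $\rho=\rho_{vz}$, it uses the identity
\[
1+\rho\sigma_v\sigma_z=\sum_{s=\pm1}\tfrac12(1+s\rho^\lambda\sigma_v)(1+s\rho^{1-\lambda}\sigma_z),
\]
and $w^s$ is obtained by absorbing the summand with index $s$.

In both cases $F^w=F^{w^+}+F^{w^-}$, and
\begin{equation}\label{eq:order}
u\preceq w\ \text{ and }\ s\le s'\quad\Longrightarrow\quad u^s\preceq w^{s'}.
\end{equation}
Put $p^w=F^{w^+}/F^w$, a function with values in $(0,1)$. We have $p^w(x)=\E^w_x\pi$, where
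\[
\pi=\frac{1+\sigma_v}2\qquad\text{or}\qquad
\pi=\pi_\lambda=\frac{(1+\rho^\lambda\sigma_v)(1+\rho^{1-\lambda}\sigma_z)}{2(1+\rho\sigma_v\sigma_z)},
\]
respectively. Both functions are increasing in $\sigma$; for the second, consider the odds $\pi_\lambda/(1-\pi_\lambda)$. Hence
\begin{equation}\label{eq:p}
p^w(x)\text{ is increasing in $x$ and in $w$}.
\end{equation}

Call the split \emph{balanced} for $w$ if the largest of the $d$ nonnegative numbers
\[
b_i=F^w(e_i)\bigl(\E^w_{e_i}\pi-\E^w_{\zero}\pi\bigr)
\]
occurs at least twice. In that case $b_i\le\sum_{j\ne i}b_j$ for all $i$, and therefore
\begin{equation}\label{eq:bal}
\Bigl(\sum_ib_i\Bigr)^2\le4\sum_{i<j}b_ib_j.
\end{equation}

The next lemma is where we use that the interactions are pairwise.

\begin{lemma}\label{lem:split}
If a path in the network joins two terminals with different axes, then every system of weights has a balanced split.
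\end{lemma}

\begin{proof}
For each vertex $v$, compute the numbers $b_i$ with $\pi=(1+\sigma_v)/2$. If their maximum is attained at only one index, label $v$ by that index. A terminal is labelled by its axis. An unlabelled hidden vertex gives a balanced vertex split, so suppose that all vertices are labelled. Then the path has an edge $vz$ whose ends carry different labels.

The function $\pi_\lambda$ for this edge is continuous in $\lambda\in[0,1]$, with $\pi_0=(1+\sigma_v)/2$ and $\pi_1=(1+\sigma_z)/2$. For each $i$, the set of $\lambda$ at which $b_i$ is the unique maximum is open in $[0,1]$. These sets are disjoint, and $0$ and $1$ lie in different ones. So some $\lambda\in(0,1)$ lies in none of them.
\end{proof}

Start with the network and weights that define $F$. Make a balanced split, and repeat separately for each of the two resulting systems of weights. Stop when no path joins terminals with different axes. Every split removes a vertex or an edge, so we obtain a finite binary tree. Each node $\nu$ carries a network, weights $w[\nu]$, and the function $F_\nu=F^{w[\nu]}$. The function at an inner node is the sum of the functions at its children. On the network at a leaf, \emph{every} system of weights gives a product function.

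\subsection{Many leaves are regular}

Call a leaf $\nu$ \emph{good} if $F_\nu(\one)\ge2^{-d}F_\nu(\zero)$ and
\begin{equation}\label{eq:good}
|\Lambda(F_\nu B)|\le3F_\nu(\zero)\hk B\qquad\text{for every function $B$ on $\G$}.
\end{equation}

We will use Nemirovski's inequality for martingale differences $Y_k$ in $\R^N$:
\begin{equation}\label{eq:nem}
\E\Bigl\|\sum_kY_k\Bigr\|_\infty^2\le6\ell_N\,\E\sum_k\|Y_k\|_\infty^2.
\end{equation}
Indeed, for $r\ge2$ the function $\Psi=\|\cdot\|_r^2$ satisfies $\Psi(x+y)\le\Psi(x)+\langle\nabla\Psi(x),y\rangle+(r-1)\Psi(y)$; see \cite{DGVW}. Apply this to the partial sums, take expectations, and choose $r=2\ell_N$, for which $\|y\|_\infty^2\le\Psi(y)\le e\|y\|_\infty^2$.

\begin{lemma}\label{lem:good}
The sum of $F_\nu(\zero)$ over the good leaves is at least $1/2$.
\end{lemma}

\begin{proof}
Walk down the tree at random. After $k$ steps, let $F_k$ be the function at the current node, and let $p_k$ be the function $p^w$ of its split and its weights. Move to the child $+$ with probability $p_k(\zero)$. Since $F(\zero)=1$, a node $\nu$ is visited with probability $F_\nu(\zero)$. Put $\xi_k=1/p_k(\zero)$ if we move to $+$, and $\xi_k=-1/(1-p_k(\zero))$ otherwise. Then $\xi_k$ has conditional mean zero. All processes are frozen once a leaf is reached.

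Define
\[
G_k(x)=\prod_i\frac{F_k(x^{(i)})}{F_k(\zero)},\qquad \psi_{k,i}(x)=p_k(x^{(i)})-p_k(\zero).
\]
We have $G_0=1$, and $G_k=F_k/F_k(\zero)$ at a leaf. Moreover,
\begin{equation}\label{eq:G}
G_{k+1}=G_k\prod_i(1+\xi_k\psi_{k,i}).
\end{equation}
By \eqref{eq:p}, $\psi_{k,i}$ is an increasing function of $x_i$ that vanishes at $\zero$, so $\hk{\psi_{k,i}}=\psi_{k,i}(e_i)$.

The numbers $L_{k,i}=G_k(e_i)$ are martingales that start at $1$, with increments $\Delta_{k,i}=\xi_kL_{k,i}\psi_{k,i}(e_i)$. For $i\ne j$, the product $L_{k,i}L_{k,j}$ at a leaf equals $F_k(e_i\vee e_j)/F_k(\zero)$. Summing over the leaves gives
\[
\E\sum_k\Delta_{k,i}\Delta_{k,j}=F(e_i\vee e_j)-1\le\varepsilon.
\]
The vector $(\Delta_{k,i})_i$ is a scalar multiple of the vector $(b_i)_i$ of a balanced split. Thus \eqref{eq:bal} yields
\begin{equation}\label{eq:qv}
\E\sum_k\Bigl(\sum_i|\Delta_{k,i}|\Bigr)^2\le2d^2\varepsilon.
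\end{equation}
Put $\kappa=8d^2\varepsilon$. By Kolmogorov's maximal inequality and \eqref{eq:qv}, the probability that some $L_{k,i}$ is less than $1/2$ is at most $\kappa$.

Let $Z_k=\max_a|\Lambda(G_kO_a)|$. Then $Z_0\le1$, and $|\Lambda(G_kB)|\le Z_k\hk B$ for every $B$. Let $T$ be the first time at which we are at a leaf, or $Z_k>3$, or $\min_iL_{k,i}<1/2$. Put $\eta_k=|\xi_k|\sum_i\hk{\psi_{k,i}}$. For $k<T$ we have $\eta_k\le2\sum_i|\Delta_{k,i}|$, so
\[
\E\sum_{k<T}\eta_k^2\le\kappa.
\]
Expanding \eqref{eq:G}, we get for $k<T$
\[
\Lambda(G_{k+1}O_a)-\Lambda(G_kO_a)=Y_k(a)+Y_k'(a),\qquad
Y_k(a)=\xi_k\,\Lambda\Bigl(G_kO_a\sum_i\psi_{k,i}\Bigr),
\]
where submultiplicativity gives $|Y_k(a)|\le3\eta_k$ and $|Y'_k(a)|\le3(e^{\eta_k}-1-\eta_k)$. Set $Y_k=0$ for $k\ge T$. The vectors $Y_k$ are martingale differences, so \eqref{eq:nem} gives $\E\|\sum_kY_k\|_\infty^2\le54\ell_N\kappa$.

By Markov's inequality, the three conditions
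\[
\min_{k,i}L_{k,i}\ge\tfrac12,\qquad\sum_{k<T}\eta_k^2\le\tfrac13,\qquad\Bigl\|\sum_kY_k\Bigr\|_\infty\le1
\]
hold together with probability at least $1-58\ell_N\kappa\ge1/2$. Suppose that they hold. Since $e^\eta-1-\eta\le\eta^2$ on $[0,1]$, we have $\sum_{k<T}|Y_k'(a)|\le1$, and hence $Z_T\le3$. So we are at a leaf at time $T$. This leaf satisfies \eqref{eq:good}, and $G_T(\one)=\prod_iL_{T,i}\ge2^{-d}$.
\end{proof}

\subsection{Regular leaves control the whole function}

The other leaves may have very large norm, so we cannot simply sum over the tree. Instead we compare each part of $F$ with a good leaf, through a third system of weights that lies below both. For a node $\nu$, put
\[
q_\nu=\frac1{F_\nu(\one)}\sum_\mu F_\mu(\one),
\]
where $\mu$ ranges over the good leaves in the subtree of $\nu$. For any weights $w$, put
\[
A(w)=\frac{|\Lambda(F^w)|}{F^w(\one)},\qquad \gamma(w)=\frac{F^w(\zero)}{F^w(\one)}.
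\]

\begin{lemma}\label{lem:compare}
Let $u$ and $w$ be weights on the network at a node $\nu$, with $u\preceq w$ and $u\preceq w[\nu]$. Then
\[
q_\nu\,A(w)\le3\cdot2^d\,\gamma(u).
\]
\end{lemma}

\begin{proof}
We use induction from the leaves. At a leaf that is not good, $q_\nu=0$. At a good leaf, $q_\nu=1$, and we write
\[
F^w=F_\nu\cdot\frac{F^u}{F_\nu}\cdot\frac{F^w}{F^u}.
\]
Both ratios are positive product functions. By \eqref{eq:ratio}, the first is decreasing and the second is increasing. Now \eqref{eq:good} and \eqref{eq:mono} give
\[
|\Lambda(F^w)|\le3F_\nu(\zero)\cdot2^d\,\frac{F^u(\zero)}{F_\nu(\zero)}\cdot\frac{F^w(\one)}{F^u(\one)},
\]
which is the claim.

Let $\nu$ be an inner node, and apply its split to $u$ and $w$ as well. Let $q_\pm$ be the values of $q$ at the children, and put
\[
A_\pm=A(w^\pm),\qquad q_*=\max(q_+,q_-),\qquad A_*=\max(A_+,A_-),\qquad t=p^u(\one).
\]
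The number $q_\nu$ is the average of $q_+$ and $q_-$ with weight $p^{w[\nu]}(\one)$ on $q_+$. The number $A(w)$ is at most the average of $A_+$ and $A_-$ with weight $p^w(\one)$ on $A_+$. By \eqref{eq:p}, both weights are at least $t$. Hence
\[
q_\nu\le tq_++(1-t)q_*,\qquad A(w)\le tA_++(1-t)A_*.
\]
Multiplying these, and using $(q_*-q_+)(A_*-A_+)\ge0$, we obtain
\[
q_\nu A(w)\le t\,q_+A_++(1-t)\,q_*A_*.
\]
By \eqref{eq:order}, $u^+$ lies below $w^+$ and $w[\nu]^+$, so the induction hypothesis gives $q_+A_+\le3\cdot2^d\gamma(u^+)$. The two children carry the same network, and $u^-$ lies below all four of $w^\pm$ and $w[\nu]^\pm$. So the induction hypothesis also gives $q_*A_*\le3\cdot2^d\gamma(u^-)$. Finally,
\[
t\,\gamma(u^+)+(1-t)\,\gamma(u^-)=\frac{F^{u^+}(\zero)+F^{u^-}(\zero)}{F^u(\one)}=\gamma(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\nu$ be the root. Lemma~\ref{lem:good} and the definition of a good leaf give $q_\nu\ge2^{-d-1}/(1+\varepsilon)\ge2^{-d-2}$. Lemma~\ref{lem:compare} with $u=w=w[\nu]$ gives $q_\nu\Lambda(F)\le3\cdot2^dF(\zero)=3\cdot2^d$. Therefore $\hk F=\Lambda(F)\le12\cdot4^d$.
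\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{sec:stat}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $f_J$ be the average of $f$ over the dyadic cubes of side $2^{-J}$. We also regard it as a function on the grid of these cubes. It takes values in $[e^{-V},e^V]$, and it is ferromagnetic by Lemma~\ref{lem:cells}.

\emph{Variation on lines.} Fix a direction $i$. Let $g$ be the restriction of $f_J$ to a line in that direction, let $g^*$ be its restriction to the parallel line through $\one$, and let $\bar g$ be the average of the restrictions to all these lines. By total positivity, $g/g^*$ is decreasing, and hence so is $\bar g/g^*$. The logarithm of each ratio therefore has variation at most $4V$. Each value of $\log\bar g$ lies between the infimum and the supremum of the $i$th marginal log-density on the corresponding interval, so $\log\bar g$ has variation at most $V$. Thus $\log g$ has variation at most $9V$.

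This argument applies at every resolution $J'\ge J$, so $f_{J'}$ has variation at most $9Ve^V$ on each line. Averaging it one coordinate at a time gives $\|f_{J'}-f_J\|_1\le9dVe^V2^{-J}$. Letting $J'\to\infty$ and using $J\ge2V+\log_2n$, we get $\|f-f_J\|_1\le9d/n$.

\emph{Thresholding.} Let $\theta_H=\int fH$ and $P_H=\int f|H|$, so that $f_J=\sum_{H\in\mathcal H_J}\theta_HH/\|H\|_1$. Bernstein's inequality \cite[Theorem 2.10]{BLM} shows that each of $|\hat\theta_H-\theta_H|$ and $|\hat P_H-P_H|$ exceeds $\sqrt{2\tau P_H}+\tau$ with probability at most $2e^{-n\tau}$. The probability that this happens for some $H$ is at most $4\cdot2^{dJ}e^{-2dJ}\le4/n$. Since $\|\hat f\|_1\le(J+1)^d$ always, this event contributes at most $C_dJ^d/n$ to the risk. We work on its complement.

Put $r_H=\sqrt{\tau P_H}+\tau$. Then $|\hat\theta_H-\theta_H|\le\frac32r_H$ and $\sqrt{P_H}-2\sqrt\tau\le\hat P_H^{1/2}\le\sqrt{P_H}+\sqrt\tau$. So the threshold in Definition~\ref{def:est} lies between $3r_H$ and $18r_H$. If $H$ is kept, then $|\theta_H|\ge\frac32r_H$, and if it is dropped, then $|\theta_H|\le20r_H$. In both cases the error in its coefficient is at most $\min(|\theta_H|,20r_H)$. Since $|\theta_H|\le P_H$, treating $P_H\le\tau$ and $P_H>\tau$ separately gives
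\begin{equation}\label{eq:oracle}
\|\hat f-f_J\|_1\le\sum_{H\in\mathcal H_J}\min\bigl(|\theta_H|,\,40\sqrt{\tau P_H}\bigr).
\end{equation}

\emph{Summing the coefficients.} Apply Theorem~\ref{thm:reg} to $f_J$. As $V\le J$, it partitions the cube into $K\le C_dJ^{2d}$ boxes. Put $\theta_{H,R}=\int_Rf_JH$. The right side of \eqref{eq:oracle} is at most the sum over $R$ of the same expression with $\theta_{H,R}$ in place of $\theta_H$.

Fix a box $R=\prod_iR_i$ and a level. Let $m$ be the number of Haar functions of this level whose supports meet $R$, and let $l_i$ be the side length of these supports in direction $i$. Then $m\le\prod_i(2+|R_i|/l_i)$. For an interval $S_i\subseteq R_i$, the integrals over $S_i$ of the univariate Haar functions of the given level have absolute values that sum to at most $\min(|R_i|,l_i)$. This is clear at level $0$. At other levels, only a support that contains an endpoint of $S_i$ contributes, and it contributes at most $l_i/2$. So every box $S\subseteq R$ satisfies
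\[
\sum_H\Bigl|\int_SH\Bigr|\le\prod_i\min(|R_i|,l_i)\le\frac{3^d|R|}m.
\]
On $R$, the function $f_J$ is a linear combination of indicators of such boxes, with coefficients of total size at most $13\cdot4^dP(R)/|R|$, where $P(R)=\int_Rf$. Therefore $\sum_H|\theta_{H,R}|\le C_dP(R)/m$. On the other hand, the sum of $\sqrt{\tau P_H}$ over the $m$ relevant functions is at most $\sqrt{\tau m}$ by the Cauchy--Schwarz inequality. The contribution of this box and level is thus at most
\[
\min\bigl(C_dP(R)/m,\ 40\sqrt{\tau m}\bigr)\le C_d\,\bigl(\tau P(R)\bigr)^{1/3}.
\]
Since $\sum_RP(R)^{1/3}\le K^{2/3}$, the total is at most $C_d(J+1)^dK^{2/3}\tau^{1/3}\le C_dJ^{3d}n^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
This is the usual perturbation argument. Let $2\le k\le d$, $a=1/(4k^2)$ and $m=\lceil(2n)^{1/(k+4)}\rceil$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, with $\int\varphi=0$ and $|\varphi|,|\varphi'|\le1$. For signs $\omega_c$ indexed by $c\in\{0,\dots,m-1\}^k$, define on $[0,1]^d$
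\[
f_\omega(x)=1+a\sum_{i<j\le k}\bigl(x_i-\tfrac12\bigr)\bigl(x_j-\tfrac12\bigr)+\frac a{2m^2}\sum_c\omega_c\prod_{i\le k}\varphi(mx_i-c_i).
\]
This is a copula density with $|f_\omega-1|\le1/16$, so it lies in $\D_d(1)$. For distinct $i,j\le k$ we have $\partial_i\partial_jf_\omega\ge a/2$ and $|\partial_if_\omega|\le ak/2$. Hence $f_\omega\,\partial_i\partial_jf_\omega\ge\partial_if_\omega\,\partial_jf_\omega$, and $f_\omega$ is MTP$_2$. For $k=2$ it is a pairwise model, so it lies in $\M_d$.

The $m^k$ signs act on disjoint cells. Changing one of them moves the density by at least $c_dm^{-k-2}$ in $L^1$, and by at most $m^{-k-4}\le1/(2n)$ in squared Hellinger distance. The two laws of the sample are then within $2^{-1/2}$ in total variation. By Assouad's argument \cite[Chapter 2]{Tsy}, every estimator has average error at least $c_dm^{-k-2}$ on each cell. Its worst-case risk is therefore at least $c_dm^{-2}\ge c_dn^{-2/(k+4)}$. Take $k=2$ and $k=d$.
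\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $f$ be a density in $\M_d$, and let $U_{M_k}\to f$ weakly. For fixed $h$, the densities $f_{M_k,h}$ converge to $f*N(0,h^2I)$ pointwise, and hence in $L^1$. Letting $h\to0$ shows that $f$ is in the $L^1$ closure of the functions $f_{M,h}$. Enumerate a countable dense subset of these functions. Let $\tilde f$ be its first member whose distance from $\hat f$ is within $1/n$ of the infimum. Then $\|\tilde f-f\|_1\le2\|\hat f-f\|_1+1/n$.

(ii) The case $d=2$ is contained in Proposition~\ref{prop:class}. For $d\ge3$ we have $2/(d+4)<1/3$. If $\M_d$ contained all smooth MTP$_2$ copula densities in $\D_d(1)$, the two parts of Theorem~\ref{thm:main} would contradict each other for large $n$.

(iii) We may assume that $n$ is large in terms of $A$. Put $t=(2\log n)^A$. The cube $[-t,t]^d$ has probability at least $1-An^{-2}$. Condition $f$ on this cube and rescale it to $[0,1]^d$. The result lies in $\M_d$, because intersecting with a box and rescaling preserve min-max closed sets. Its logarithm has a Lipschitz constant of at most $C(\log n)^C$, and so do the logarithms of its marginals. It therefore lies in $\D_d(V)$ with $V\le C(\log n)^C$. With probability at least $1-A/n$, all sample points fall in the cube. In that case we apply Theorem~\ref{thm:main}(a) to the conditional law, and otherwise we output any fixed density.
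\end{proof}

\section{Conclusion}\label{sec:conclusion}

Hidden variables with pairwise MTP$_2$ interactions produce far fewer densities than total positivity allows. Under the bounds that define $\D_d(V)$, estimating such a density in any fixed dimension is as hard as in dimension two, up to logarithmic factors. The only logarithm in Theorem~\ref{thm:reg} comes from the maximum over orthants in \eqref{eq:nem}.

\begin{question}
Does Theorem~\ref{thm:reg} hold with a bound that is independent of $N$?
\end{question}

Lemma~\ref{lem:split} relies on moving a cut continuously along an edge, and we have no substitute for it when interactions have higher order. For models with MTP$_2$ factors of $k\le d$ real variables each, the proof of Theorem~\ref{thm:main}(b) gives the lower bound $c_dn^{-2/(k+4)}$.

\begin{question}
For $3\le k<d$, is this the rate for the marginals of such models in $\D_d(V)$, up to logarithmic factors?
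\end{question}

\begin{problem}
Find an efficient algorithm that attains the rate of Theorem~\ref{thm:main}(a) and outputs a density in $\M_d$.
\end{problem}

\appendix

\section{Proofs of Lemma~\ref{lem:cells} and Proposition~\ref{prop:class}}\label{app}

Both proofs use Birkhoff's representation \cite{Bir}, together with constructions that are standard for binary variables \cite{BDGJM}.

Let $M\subset\R^D$ be finite and min-max closed. Let $\Pi$ be the set of distinct nonconstant functions on $M$ that are indicators of sets $\{y_i>s\}$, ordered pointwise. The map $y\mapsto\{\zeta\in\Pi:\zeta(y)=1\}$ is an injective lattice homomorphism from $M$ to the up-sets of $\Pi$. It is also onto. The empty set and $\Pi$ come from the least and greatest points of $M$. For any other up-set $U$, and for $\zeta\in U$ and $\zeta'\notin U$, choose $y^{\zeta,\zeta'}\in M$ at which $\zeta=1$ and $\zeta'=0$. Then $\bigvee_{\zeta\in U}\bigwedge_{\zeta'\notin U}y^{\zeta,\zeta'}$ is mapped to $U$.

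\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The boundaries of the cells are null sets for $f$. We may therefore assume that the intervals are open on the left and closed on the right, and it suffices to treat the cell probabilities of a law $U_M$. Take one hidden spin for each element of $\Pi$ and one terminal for each cut point of the partition. On $M$, the threshold function of a cut point is constant or belongs to $\Pi$. So the number of points of $M$ over a cell is the number of spin configurations that satisfy a fixed finite list of constraints, each of the form $\sigma_v\le\sigma_z$ or $\sigma_v=\pm1$.

Replace each constraint by a factor that equals $1$ when it holds and $\beta\in(0,1)$ when it fails. These factors are positive and MTP$_2$. A positive MTP$_2$ function of two spins is a product of univariate factors and $1+\rho\sigma_v\sigma_z$, for some $\rho\in[0,1)$. We thus obtain a partition function, and it converges to the required count as $\beta\to0$.
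\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Let $M_{ij}$ be the projection of $M$ to the coordinates $i$ and $j$. Suppose that $(y_i,y_j)\in M_{ij}$ for all $i\ne j$, and choose $z^{ij}\in M$ agreeing with $y$ in these two coordinates. Then $y=\bigvee_i\bigwedge_{j\ne i}z^{ij}\in M$. Hence the indicator of $M$ is the product of the indicators of the $M_{ij}$, and the uniform distribution on $M$ is a pairwise model. Multiplying it by the MTP$_2$ factors $\exp(-(x_i-y_i)^2/2h^2)$ for $i\le d$ exhibits $f_{M,h}$ as a marginal of a pairwise model. In particular, $f_{M,h}$ is MTP$_2$.

It remains to show that the marginals of any pairwise model lie in $\M_d$. We first reduce to finite support. By absorbing univariate factors in $\alpha$, we may assume that the reference measures are probability measures. Replace each of them by the empirical measure of $m$ draws from it, all draws being independent. For a bounded Borel function $g$, the integral of $g\alpha$ against the product of these empirical measures converges in mean to its true value. Indeed, the variance is $O(1/m)$ for a bounded integrand, and the general case follows by truncation. Apply this to a countable convergence-determining family that contains $g=1$, and pass to an almost surely convergent subsequence. After normalization, we obtain finitely supported pairwise models that converge weakly to the given one.

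Now let $P$ be a pairwise model with finite support $M$. This set is min-max closed, and we form $\Pi$ as above. On $M$, the function $\log P$ is a polynomial of degree at most two in the elements of $\Pi$. A product of comparable elements equals the smaller one, so we may assume that all quadratic terms $\beta\zeta\zeta'$ involve incomparable elements. For such a pair, let $U$ be the set of elements strictly above $\zeta$ or strictly above $\zeta'$. The MTP$_2$ inequality for the up-sets $U\cup\{\zeta\}$ and $U\cup\{\zeta'\}$ gives $\beta\ge0$.

For each term with $\beta>0$, add to $\Pi$ a new minimal element below $\zeta$ and $\zeta'$, and give it the weight $e^\beta-1$. Summing over its membership in an up-set produces the factor $1+(e^\beta-1)\zeta\zeta'=e^{\beta\zeta\zeta'}$. So $P$ is the image, under $U\mapsto U\cap\Pi$, of a distribution on the up-sets of a larger poset $\Pi'$ with probabilities proportional to $\prod_{\zeta\in U}r_\zeta$, where all $r_\zeta>0$.

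Since $\M_d$ is closed, we may assume that $r_\zeta=a_\zeta/b_\zeta$ with positive integers $a_\zeta,b_\zeta$. Let $M'$ consist of the points $(y_1,\dots,y_d,(z_\zeta)_{\zeta\in\Pi'})$ obtained as follows. Choose an up-set $U$ of $\Pi'$, and let $y\in M$ correspond to $U\cap\Pi$. Choose $z_\zeta\in\{1,\dots,a_\zeta\}$ if $\zeta\in U$, and $z_\zeta\in\{-b_\zeta,\dots,-1\}$ otherwise. The set $M'$ is min-max closed, and the number of its points that come from $U$ is proportional to $\prod_{\zeta\in U}r_\zeta$. Thus $U_{M'}$ is the marginal of $P$ on the first $d$ coordinates.
\end{proof}

\end{document}
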